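# How Tight Can Batch Predictive Inference Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch predictive inference (Lee, Tchetgen Tchetgen and Dobriban, 2024) bounds a monotone function of $m$ test scores using $n$ calibration scores and an ordering of rank vectors. For targets other than quantiles it can over-cover. We determine how much of this over-coverage the best ordering can remove, for one-sided bounds at a fixed level $\alpha$ and i.i.d. scores in $[0,1]$.

For the mean, let $k=\min(n,m)\to\infty$ and consider all distributions with variance at least $\sigma^2\gg(\log k)^3/k$. Allow the ordering to be randomized and to use $N$ independent auxiliary scores, and put $\lambda=\max(N,1)\sigma^2$. Under the best ordering, the smallest miscoverage over this class is $\lambda^{1/2+o(1)}$ if $\lambda\to0$, and tends to $\alpha$ if $\lambda\to\infty$. Without auxiliary data, every ordering places its bound at least $(1-o(1))\sqrt{\log k}$ standard errors above the calibration mean, with high probability, for some distribution.

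For general strictly monotone targets, we consider deterministic orderings and continuous scores, with $n/(\log n)^2\gg m\to\infty$. The corresponding miscoverage for the hardest target is $m^{-2\kappa+o(1)}$, where $\kappa>1/2$ is the persistence exponent of a random walk above a frozen independent copy of itself.

## 1 Introduction

Suppose we observe calibration scores $S_1,\ldots,S_n$ and want an upper prediction bound for a monotone function of $m$ future scores, such as their mean. If the scores are exchangeable and distinct, the sorted ranks of the test scores among the calibration scores are uniformly distributed. Batch predictive inference (batch PI), introduced by Lee, Tchetgen Tchetgen and Dobriban (2024), builds on this fact. It orders the possible rank vectors, retains the first $1-\alpha$ fraction, and reports the largest target value compatible with a retained vector.

Any ordering chosen independently of the calibration and test scores gives valid coverage. For a quantile, Lee et al. find an ordering that is also *uniformly tight*: for fixed $m$, its miscoverage is $\alpha-O(1/n)$ under every continuous distribution. For other targets they suggest two heuristic orderings, one fixed and one learned from an independent split. They observe over-coverage for the mean, and attribute it to the difficulty of distribution-free inference.

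This raises the question of how close to uniform tightness the best ordering can come. We answer it with matching upper and lower bounds, for the mean and for the hardest monotone target. In both settings the loss is polynomial, and it comes from having to choose the ordering with too little information about the score distribution.

**Notation.** We identify a distribution with its distribution function $F$, and write $\mu_F$ and $\sigma_F^2$ for its mean and variance. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. For $u\in[0,1]$, let $\rho(u)=\min(u,1-u)$ and $\theta(u)=\arcsin\sqrt u$. The level $\alpha\in(0,1)$ is fixed. Constants $C$ may depend on $\alpha$ and may change from line to line.

### 1.1 Main contributions

1. **The limit for the mean.** Over distributions with variance at least $\sigma^2\gg(\log k)^3/k$, we find the best worst-case over-coverage and width when $\max(N,1)\sigma^2\to0$ (Theorem 1). The impossibility result covers all orderings, including randomized ones and those learned from $N$ auxiliary scores.

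2. **The size of the split that removes the loss.** Over the same class, uniform tightness is attainable when $N\sigma^2\to\infty$. Thus the threshold is $N\asymp\sigma^{-2}$.

3. **The limit for general targets.** For deterministic orderings, continuous scores and $n/(\log n)^2\gg m\to\infty$, we identify a hardest strictly monotone target and its exponent (Theorem 2). One explicit ordering guarantees this exponent for all such targets at once.

### 1.2 Problem setting

The scores $S_1,\ldots,S_{n+m}$ are i.i.d. from a distribution $F$ on $[0,1]$. Let $S_{(1)}\le\cdots\le S_{(n)}$ be the sorted calibration scores, set $S_{(n+1)}=1$, and let $S^{\rm test}$ be the sorted vector of test scores. The target is $h(S^{\rm test})$, where $h$ is coordinatewise nondecreasing.

Let
$$H=\{r\in\mathbb N^m:1\le r_1\le\cdots\le r_m\le n+1\}.$$
We call $I\subset H$ a *rank set* if $|I|\ge(1-\alpha)|H|$, and define
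$$B_I=\max_{r\in I}h(S_{(r_1)},\ldots,S_{(r_m)}),\qquad \operatorname{err}(I,F)=\mathbb P\{h(S^{\rm test})>B_I\}.$$
One-sided batch PI with rank-ordering function $\tilde h$ returns $B_I$, where $I$ is the sublevel set of $\tilde h$ at its $(1-\alpha)$-quantile. Every rank set arises this way, by taking $\tilde h=\mathbb 1_{H\setminus I}$. Theorem 1 of Lee et al. gives $\operatorname{err}(I,F)\le\alpha$.

An *ordering rule with $N\ge0$ auxiliary scores* selects a rank set as a measurable function of a random seed and of $N$ further i.i.d. draws from $F$. Both are independent of the calibration and test scores. For such a rule, $\operatorname{err}(I,F)$ also averages over the choice of $I$. The two strategies of Lee et al. are examples, with $N=0$ and $N=n$.

We measure tightness over a class of distributions by $\inf_F\operatorname{err}(I,F)$. Larger values are better, and $\alpha$ is ideal.

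### 1.3 Related work

The joint law of the test ranks, and envelopes for conformal p-values, are studied by Gazin, Blanchard and Roquain (2024). Gazin et al. (2024) combine such p-values for batch classification. We are not aware of earlier lower bounds over all rank orderings for the mean or for general monotone targets.

Maximizing a mean over a distribution-free region goes back to Anderson (1969). In Gaussian models, the cost of simultaneous inference over a cone of contrasts is the length of a projection, as in Scheffé (1953) and Bartholomew (1959). This classical idea underlies Theorem 1, and we take the required statistical dimension from Amelunxen et al. (2014). Randomized and learned orderings need additional arguments.

Gaussian width is attainable for bounded means by other methods. Vlassis and Thomas (2026) proved the validity of Gaffke's bound for independent data, and Ming et al. (2026) proved its asymptotic efficiency. Martinez-Taboada and Ramdas (2026) give Gaussian-efficient betting methods and also treat sampling without replacement. Accordingly, the new content of our positive result for the mean is the split size needed within batch PI. Rodríguez (2026) shows that a discrete analogue of Gaffke's statistic can be invalid without replacement. That statistic amounts to ordering rank vectors by the calibration scores themselves, which our rules do not allow.

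The exponent $\kappa$ and the inequality $\kappa>1/2$ are due to Mallein and Miłoś (2018). Our contribution is to show that it governs batch PI.

## 2 Main results

### 2.1 Baseline orderings

Both orderings suggested by Lee et al. can be very conservative for the mean.

Take first the rank sum $\tilde h(r)=\sum_jr_j$, with $\alpha<1/2$. Its law is symmetric about $m(n+2)/2$. The rank set therefore contains the vector with $\lfloor m/2\rfloor$ entries equal to $n+1$ and the rest equal to $1$. Hence $B_I\ge\lfloor m/2\rfloor/m$ for every dataset.

Take next $\tilde h(r)=\sum_j\tilde S_{(r_j)}$, computed from an independent split of size $n$, and let the scores be Bernoulli$(1/2)$. With probability tending to $1/2$, some $i$ has $\tilde S_{(i)}=0$ and $S_{(i)}=1$. Then $(i,\ldots,i)\in I$, so $B_I=1$.

Better orderings avoid these failures. We now identify the loss that remains.

### 2.2 Inference on the mean

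Let $h$ be the mean. For $0<\sigma\le1/2$, let $\mathcal P_\sigma$ be the set of distributions on $[0,1]$ with $\sigma_F\ge\sigma$. Ordering rules may depend on $\sigma$. Put $k=\min(n,m)$ and $\tau^2=1/n+1/m$, and let $\bar S$ be the calibration mean. The margin of the bound, in standard errors, is
$$\Delta_I=\frac{B_I-\bar S}{\tau\sigma_F}.$$
The normal approximation suggests the constant margin $\Phi^{-1}(1-\alpha)$.

**Theorem 1 (Optimal tightness for the mean).** *Let $n,m,N,\sigma$ vary along a sequence with $k\to\infty$ and $k\sigma^2/(\log k)^3\to\infty$. Put $\lambda=\max(N,1)\sigma^2$ and $\Lambda=\log(1/\lambda)$. The following statements hold for ordering rules with $N$ auxiliary scores, sufficiently far along the sequence.*

*(a) If $\lambda\to0$, then for every rule there is $F\in\mathcal P_\sigma$ such that*
$$\operatorname{err}(I,F)\le\sqrt\lambda\,e^{C\sqrt\Lambda}\qquad\text{and}\qquad\mathbb P\{\Delta_I\ge\sqrt\Lambda-C\}\ge1-o(1).$$

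*(b) If $\lambda\to0$, then there is a rule such that, for all $F\in\mathcal P_\sigma$ and $t>0$,*
$$\operatorname{err}(I,F)\ge\sqrt\lambda\,e^{-C\sqrt\Lambda}\qquad\text{and}\qquad\mathbb P\{\Delta_I>\sqrt\Lambda+t\}\le C/t+k^{-2}.$$

*(c) If $\lambda\to\infty$, then there is a rule with $\sup_{F\in\mathcal P_\sigma}|\operatorname{err}(I,F)-\alpha|\to0$.*

All proofs are in the Appendix. The idea is that a rank set behaves like a set of Brownian bridge paths, and $\Delta_I$ behaves like its support function in the direction of the quantile function of $F$. The auxiliary sample says little about quantile levels within $1/N$ of zero or one. On the remaining tail scales, from $\sigma^2$ to $1/N$, the possible directions form a cone of statistical dimension about $\Lambda$. A set of constant Gaussian measure must extend a distance of about $\sqrt\Lambda$ in some direction of this cone. To handle randomized rules, we show that it does so in nearly all directions drawn from one prior that does not depend on the set.

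**Corollary 1 (Polynomial loss, and its removal by a small split).** *Let $k\to\infty$ and $\sigma^2=(\log k)^4/k$. If $\max(N,1)=k^{\beta+o(1)}$ for a fixed $\beta\in[0,1)$, then*
$$\sup_{\text{rules}}\ \inf_{F\in\mathcal P_\sigma}\operatorname{err}(I,F)=k^{-(1-\beta)/2+o(1)}.$$
*In contrast, setting aside $\lceil k/\log k\rceil$ calibration scores to choose the ordering gives a procedure that is valid under exchangeability and whose miscoverage tends to $\alpha$ uniformly over $\mathcal P_\sigma$.*

In particular, every data-independent ordering has miscoverage at most $k^{-1/2+o(1)}$ for some distribution in this class. By Theorem 1(a), its margin there is at least $(1-o(1))\sqrt{\log k}$ with high probability. Neither leading term depends on $\alpha$. The second part of the corollary shows that distribution-free validity does not force this loss.

### 2.3 Inference on general monotone targets

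Call a nondecreasing $h$ *strictly monotone* if $h(s)<h(s')$ whenever $s_j<s_j'$ for all $j$. Means, trimmed means and quantiles have this property. So does
$$h_c(s)=\min_{j\le m}(s_j-c_j),\qquad 0<c_1<\cdots<c_m<1.$$
This target is the amount by which the test batch stochastically dominates a benchmark batch $c$.

We use the following result of Mallein and Miłoś (2018, Theorems 1.1 and 1.9 and Fact 1.8 of the arXiv version). Their notation for $\kappa$ is $\gamma(1)$.

**Quenched persistence.** *There is a universal $\kappa\in(1/2,\infty)$ with the following property. Let $X,Y$ be independent random walks with the same centered, nondegenerate step law, having an exponential moment. For $x>0$ and $b\in(0,\infty]$, almost surely,*
$$\mathbb P\{x+Y_j\ge X_j\ \forall j\le\ell,\ \ 0<Y_\ell-X_\ell<b\sqrt\ell\mid X\}=\ell^{-\kappa+o(1)}.\tag{1}$$

**Theorem 2 (The hardest monotone target).** *Suppose $m\to\infty$ and $m(\log n)^2/n\to0$.*

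*(a) There is a deterministic rank set $I$ such that $\operatorname{err}(I,F)\ge m^{-2\kappa-o(1)}$, uniformly over strictly monotone $h$ and continuous $F$.*

*(b) For every benchmark $c$ and every deterministic rank set $I$, there is a continuous $F$ for which the target $h_c$ has $\operatorname{err}(I,F)\le m^{-2\kappa+o(1)}$.*

*Consequently, over strictly monotone $h$, deterministic rank sets $I$ and continuous $F$,*
$$\inf_h\ \max_I\ \inf_F\ \operatorname{err}(I,F)=m^{-2\kappa+o(1)}.$$

The reason is that every rank set contains a typical rank vector. For the target $h_c$, we can choose $F$ so that miscoverage essentially requires the test sample to dominate this vector in every coordinate. One uniform sample dominates another with probability $1/(m+1)$, but that average is carried by atypical samples. The probability of dominating a typical sample is $m^{-2\kappa+o(1)}$, with one factor $m^{-\kappa+o(1)}$ from each end of the unit interval.

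**Remark 1 (Comparison with partitioning).** Lee et al. discuss a baseline that applies conformal prediction to $\lfloor n/m\rfloor$ disjoint calibration batches. For continuous $F$, the variable $h_c(S^{\rm test})$ has no atoms. The baseline's miscoverage is therefore within $m/n$ of $\alpha$. In the regime of Theorem 2, partitioning is thus uniformly tight for $h_c$, while every deterministic rank ordering has miscoverage $o(1/m)$ for some continuous distribution.

## 3 Discussion

The uniform tightness of batch PI for quantiles does not extend to the mean or to general monotone targets, however the fixed ordering is chosen. For the mean, a small independent split restores it over the classes in Corollary 1.

Our results are asymptotic and worst-case. The hard distributions for the mean have variance tending to zero, and the results do not quantify over-coverage in a particular small-sample experiment. The rules in Theorem 1(b,c) establish sharpness, but we make no claim that they can be computed efficiently.

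Several questions remain. What is the best tightness for the mean when $N\sigma^2$ has a positive finite limit? Can randomization change the exponent in Theorem 2? What replaces that exponent when $n$ and $m$ are comparable?

## Appendix A: Auxiliary results

Write the calibration scores as $S_i=F^{-1}(U_i)$, where the $U_i$ are independent uniforms with empirical distribution function $\mathbb U_n$. Call this uniform sample *regular* if
$$\sup_u|\theta(\mathbb U_n(u))-\theta(u)|\le\delta,\qquad\delta=C_0\sqrt{(\log n)/n}.$$

**Lemma 1.** *For a suitable universal $C_0$ and all $n\ge3$, the sample is regular with probability at least $1-n^{-2-2\kappa}$.*

*Proof.* By Jensen's inequality, the Bernoulli relative entropy satisfies
$$\mathrm{KL}(v\|u)\ge-2\log\Big(\sqrt{uv}+\sqrt{(1-u)(1-v)}\Big)=-2\log\cos(\theta(v)-\theta(u))\ge(\theta(v)-\theta(u))^2.$$
Chernoff's bound gives $\mathbb P\{|\theta(\mathbb U_n(u))-\theta(u)|>t\}\le2e^{-nt^2}$. Take a union bound over the points with $\theta(u)=i\pi/(2n)$, and use monotonicity between them. The supremum then exceeds $t+\pi/(2n)$ with probability at most $2ne^{-nt^2}$. ∎

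### A.1 Reduction to a Gaussian problem

In this subsection $h$ is the mean, $k\to\infty$ and $k\sigma^2/(\log k)^3\to\infty$. Chebyshev's inequality gives
$$\rho(F(x))\le\frac{\sigma_F^2}{(x-\mu_F)^2},\qquad\text{and hence}\qquad\int_0^1\rho(F(x))^a\,dx\le C_a\sigma_F^{2a}\quad(0<a<1/2).\tag{2}$$

Miscoverage is the event $\{Z>\Delta_I\}$, where $Z=(h(S^{\rm test})-\bar S)/(\tau\sigma_F)$. By Feller (1943), a sum of independent centered variables, bounded by $c$ and with total variance one, has upper tail $(1+o(1))\bar\Phi(z)$ uniformly over $z\le z_0$, provided $z_0\ge0$ and $c(1+z_0^3)\to0$. Here we can take $c=1/(\sigma\sqrt k)$, so
$$\mathbb P\{Z>z\}=(1+o(1))\bar\Phi(z)\quad\text{uniformly over }F\in\mathcal P_\sigma\text{ and }z\le2\sqrt{\log k}.\tag{3}$$

Let $\mathcal W$ be the space of continuous functions on $[0,1]$ that vanish at both endpoints, with the uniform norm. For $w\in\mathcal W$ and $J\subset\mathcal W$, put
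$$\langle w,F\rangle=\int_0^1w(F(x))\,dx,\qquad\psi_J(F)=\sup_{w\in J}\frac{\langle w,F\rangle}{\sigma_F}.$$
Let $W$ be a Brownian bridge. Hoeffding's covariance identity gives $\langle W,F\rangle\sim\mathcal N(0,\sigma_F^2)$.

**Lemma 2 (Rank sets and path sets).** *There is a sequence $\epsilon\to0$ with the following properties. The inequalities for $\Delta_I$ hold for every $F\in\mathcal P_\sigma$ and every regular calibration sample.*

*(i) For every rank set $I$, there is a closed $J\subset\mathcal W$ with $\mathbb P\{W\in J\}\ge1-\alpha-\epsilon$ and $\Delta_I\ge\psi_J(F)-\epsilon$.*

*(ii) For every closed $J\subset\mathcal W$ with $\mathbb P\{W\in J\}\ge1-\alpha+\epsilon$, there is a rank set $I$ with $\Delta_I\le\psi_J(F)+\epsilon$.*

*Proof.* Put $b_k=(\log k)/k$, and for $r\in H$ define
$$y_r(i)=\frac in-\frac1m\#\{j:r_j\le i\},\qquad 0\le i\le n.$$
Let $G_r$ be the closed set of all $w\in\mathcal W$ such that
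$$|y_r(i)-\tau w(u)|\le C\tau\sqrt{\log k}\,\big\{(\rho(u)b_k)^{1/4}+b_k^{1/2}\big\}\quad\text{whenever }|\theta(u)-\theta(i/n)|\le\delta.\tag{4}$$

We first couple $R\sim\mathrm{Unif}(H)$ with $W$ so that $\mathbb P\{W\in G_R\}\to1$. Take independent uniform samples $U'$ and $V'$ of sizes $n$ and $m$, with empirical distribution functions $\mathbb U_n'$ and $\mathbb V_m'$. Let $R_j=1+\#\{i:U_i'<V_{(j)}'\}$. All interleavings of the two samples are equally likely, so $R$ is uniform on $H$. With $U_{(0)}'=0$,
$$y_R(i)=(\mathbb U_n'-\mathbb V_m')(U_{(i)}').$$

Komlós, Major and Tusnády (1975) give a Brownian bridge $W_1$ such that $\sup_u|\mathbb U_n'(u)-u-n^{-1/2}W_1(u)|\le C(\log n)/n$ with probability tending to one. Take an independent such bridge $W_2$ for $V'$. Then $W=(n^{-1/2}W_1-m^{-1/2}W_2)/\tau$ is a Brownian bridge. With probability tending to one, $U'$ is regular and
$$\|\mathbb U_n'-\mathbb V_m'-\tau W\|_\infty\le Cb_k,\qquad|W(u)-W(v)|\le C\sqrt{\log k}\,(|u-v|+1/k)^{1/2}\quad\forall u,v.$$
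The second bound follows from Lévy's modulus of continuity.

For $u$ as in (4) and $v=U_{(i)}'$, regularity gives $|\theta(u)-\theta(v)|\le2\delta$. Taylor expansion of $\sin^2$ then gives $|u-v|\le4\delta\sqrt{\rho(u)}+4\delta^2$. Since $\delta^2\le Cb_k$ and $\tau\ge k^{-1/2}$, inequality (4) holds for $(R,W)$.

Next, let $F_n=\mathbb U_n\circ F$ be the empirical distribution function of the actual calibration scores. For $x<1$, we have $S_{(i)}\le x$ if and only if $i\le nF_n(x)$. Therefore
$$\frac1m\sum_jS_{(r_j)}-\bar S=\int_0^1y_r(nF_n(x))\,dx.$$
If the calibration sample is regular and $w\in G_r$, then (4) applies with $u=F(x)$ and $i=nF_n(x)$. By (2),
$$\left|\frac{m^{-1}\sum_jS_{(r_j)}-\bar S}{\tau\sigma_F}-\frac{\langle w,F\rangle}{\sigma_F}\right|\le C\Big(\frac{\log^3k}{k\sigma^2}\Big)^{1/4}+C\Big(\frac{\log^2k}{k\sigma^2}\Big)^{1/2}.$$
Let $\epsilon\to0$ bound both this quantity and $\mathbb P\{W\notin G_R\}$.

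For (i), take $J=\bigcup_{r\in I}G_r$. For (ii), take $I=\{r:\mathbb P\{W\in J\cap G_r\}>0\}$. Then $\mathbb P\{R\in I\}\ge\mathbb P\{W\in J\cap G_R\}\ge1-\alpha$, and $G_r$ meets $J$ for every $r\in I$. ∎

### A.2 The cone of monotone tails

For positive integers with $2q<M$, define
$$\mathcal C_{M,q}=\{f\in\mathbb R^M:f_1\le\cdots\le f_M,\ \ f_{q+1}=\cdots=f_{M-q}=0\}.$$
Let $\Pi$ be the Euclidean projection onto this cone, and let $g\sim\mathcal N(0,I_M)$.

Amelunxen et al. (2014, Section 3) show that the projection of a standard Gaussian vector onto $\{0\le x_1\le\cdots\le x_q\}$ has expected squared norm $\frac12\sum_{i\le q}1/i$. Our cone is isometric to a product of two such cones, so $\mathbb E\|\Pi g\|^2=\sum_{i\le q}1/i$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|\Pi g\|\le1$. It follows that
$$\mathbb E\big(\|\Pi g\|-\sqrt{\log q}\big)^2\le2.\tag{5}$$

For $w\in\mathcal W$, define $\xi(w)\in\mathbb R^M$ by $\xi_i(w)=\sqrt M\{w((i-1)/M)-w(i/M)\}$. If $\zeta\sim\mathcal N(0,1)$ is independent of $W$, then
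$$\xi(W)+\zeta\mathbf 1/\sqrt M\sim\mathcal N(0,I_M).\tag{6}$$

**Lemma 3.** *If $a,g\in\mathbb R^M$ satisfy $\Pi g\ne0$ and $d:=\|a-g\|\le T\le\|\Pi a\|$, then*
$$a\cdot\frac{\Pi g}{\|\Pi g\|}\ge\sqrt{T^2-d^2}.$$

*Proof.* Write $g=p+v$ and $a=p'+v'$, where $p=\Pi g$ and $p'=\Pi a$. The vectors $v,v'$ lie in the polar cone, and $p\cdot v=p'\cdot v'=0$. Hence
$$d^2=\|p-p'\|^2+\|v-v'\|^2-2p\cdot v'-2p'\cdot v\ge\|p\|^2+\|p'\|^2-2p\cdot a.$$
Thus $2p\cdot a\ge\|p\|^2+T^2-d^2\ge2\|p\|\sqrt{T^2-d^2}$. ∎

### A.3 A modulus of continuity at a given scale

For $K\ge1$, let $L_K(w)$ be the smallest $L$ such that
$$|w(u)-w(v)|\le LK^{-1/2}(K|u-v|)^{1/3}\big(1+K\rho(u)+K|u-v|\big)^{1/4}\quad\forall u,v\in[0,1].\tag{7}$$
The sublevel sets of $L_K$ are closed in $\mathcal W$.

**Lemma 4.** $\sup_{K\ge1}\mathbb EL_K(W)<\infty$.

*Proof.* By reflection, it suffices to treat $u\le1/2$. Write $W(u)=\mathsf B(u)-u\mathsf B(1)$ for a Brownian motion $\mathsf B$. The linear term contributes at most $|\mathsf B(1)|$. By scaling, the contribution of $\mathsf B$ is stochastically bounded by
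$$\sup_{s\ne t}\frac{|\mathsf B(s)-\mathsf B(t)|}{|s-t|^{1/3}(1+\max(s,t))^{1/4}}.$$
The Hölder-$1/3$ seminorm of $\mathsf B$ on $[0,2^j]$ has mean $C2^{j/6}$. The displayed supremum therefore has mean at most $C\sum_{j\ge1}2^{j/6-j/4}<\infty$. ∎

### A.4 Dominating a typical sample

**Lemma 5.** *Let $U,V$ be independent sorted uniform samples of size $m$. Then*
$$\frac{\log\mathbb P\{V_j>U_j\ \forall j\le m\mid U\}}{\log m}\longrightarrow-2\kappa\quad\text{in probability}.$$

*Proof.* Let $X,Y$ be independent walks with steps distributed as $E-1$, where $E$ is standard exponential. We first note that, almost surely, both
$$\mathbb P\{Y_j>X_j\ \forall j\le\ell\mid X\}\quad\text{and}\quad\mathbb P\{Y_j>X_j\ \forall j\le\ell,\ Y_\ell-X_\ell\le2\sqrt\ell\mid X\}\tag{8}$$
equal $\ell^{-\kappa+o(1)}$. The upper bound follows from (1) with $b=\infty$. For the lower bound, there is almost surely a rational $x>0$ with $\mathbb P\{x<Y_1-X_1<1\mid X_1\}>0$. Apply (1), which holds simultaneously for rational $x$, with $b=1$ to the walks restarted after their first step. The same argument works for steps distributed as $1-E$.

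The $m+1$ spacings of a uniform sample, multiplied by $m+1$, are distributed as independent exponentials conditioned to sum to $m+1$. Let $\varphi_j$ be the Gamma$(j,1)$ density. Relative to independent exponentials, any $s$ of these spacings have density
$$\varphi_{m+1-s}(m+1-t)/\varphi_{m+1}(m+1),$$
where $t$ is their sum. Suppose $s\le2m/3$. By Stirling's formula, this ratio is at most $C$. For each fixed $b$ and large $m$, it is also at least some $c(b)>0$ on $\{|t-s|\le b\sqrt m\}$. In particular, an event concerning $s$ spacings that has probability tending to one for independent exponentials also does so for the spacings of $U$.

*Upper bound.* Let $\ell=\lfloor m/3\rfloor$, and keep only the first $\ell$ and last $\ell$ constraints $V_j>U_j$. The first group compares the walks formed from the first $\ell$ spacings. The second compares the negated walks formed from the last $\ell$ spacings, read backwards. The density bound for $V$ shows that the conditional probability is at most $C$ times a product of two probabilities of the first type in (8). The density bound for $U$ shows that each is $m^{-\kappa+o_P(1)}$.

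*Lower bound.* Let $\ell=\lceil m/2\rceil$. Each constraint $V_j>U_j$ is an increasing event in the independent unsorted observations underlying $V$. By Harris's inequality, the conditional probability is at least
$$\mathbb P\{V_j>U_j\ \forall j\le\ell\mid U\}\cdot\mathbb P\{V_j>U_j\ \forall j>m-\ell\mid U\}.$$
On $\{|(m+1)U_\ell-\ell|\le b\sqrt m\}$, the first factor is at least $c(b+2)$ times the second probability in (8), evaluated at $X_j=(m+1)U_j-j$. This event has probability at least $1-C/b^2$. Letting $m\to\infty$ and then $b\to\infty$ shows that the first factor is at least $m^{-\kappa-o_P(1)}$. The second factor is treated in the same way, using the negated backward walks. ∎

## Appendix B: Proofs of the main results

In the proof of Theorem 1, put $K=\max(N,1)$. All statements hold sufficiently far along the sequence. Since $\lambda\ge\sigma^2\ge1/k$, we have $\Lambda\le\log k$ and $k^{-2}\le\lambda^2$.

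### B.1 Proof of Theorem 1(a)

**Step 1: a prior on score distributions.** Set
$$M=\lfloor1/(8\sigma^2)\rfloor,\qquad q=\lfloor M/(K\Lambda^3)\rfloor.$$
Then $q/M\to0$ and $\sqrt{\log q}=\sqrt\Lambda+o(1)$. By (5), there is a constant $c_1$ such that, with $T=\sqrt\Lambda-c_1$, the set
$$\Omega=\{g:T\le\|\Pi g\|\le2T\}$$
has standard Gaussian measure at least $1-(1-\alpha)/10$. Let $\pi$ be the standard Gaussian law conditioned on $\Omega$.

Put $\eta=1/\Lambda$ and
$$\mathcal V=\{0\}\cup\{\pm(1-\eta)^j:j\ge0,\ (1-\eta)^j\ge\eta/\sqrt q\}.$$
This grid has $O(\Lambda^2)$ points. For $g\in\Omega$, let $p=\Pi g$ and $f^0=p/\|p\|$. Obtain $f$ by rounding each coordinate of $f^0$ toward zero to $\mathcal V$. Then $f\in\mathcal C_{M,q}$ and $\|f\|\le1$. At most $2q$ coordinates change, each by at most $\eta|f_i^0|+2\eta/\sqrt q$. Hence $\|f-f^0\|\le4\eta$.

Let $F_g$ put mass $1/M$ on $(1+f_i)/2$ for each $i$. By Cauchy–Schwarz, $(f\cdot\mathbf 1)^2\le2q\|f\|^2$, so
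$$\frac1{4M}\ge\sigma_{F_g}^2\ge\frac{(1-4\eta)^2(1-2q/M)}{4M}\ge\frac1{8M}\ge\sigma^2.$$
Thus $F_g\in\mathcal P_\sigma$. Summation by parts gives
$$2\sqrt M\,\langle w,F_g\rangle=f\cdot\xi(w).\tag{9}$$

**Step 2: the margin of a fixed rank set.** Fix a rank set $I$, and take $J$ from Lemma 2(i). By (6), inner regularity and $\mathbb P\{|\zeta|\le1\}>0.68$, there is a compact set
$$A\subset\Omega\cap\{\xi(w)+t\mathbf 1/\sqrt M:w\in J,\ |t|\le1\}$$
of Gaussian measure at least $(1-\alpha)/2$.

For $g\in\Omega$, let $a$ be a nearest point of $A$, and put $d=\|a-g\|$. Suppose $d\le T$. Lemma 3 gives $a\cdot f^0\ge\sqrt{T^2-d^2}$.

To pass from $f^0$ to $f$, observe that moving one nonzero level set of $p$ slightly up or down keeps $p$ in the cone. By optimality of the projection, $g-p$ sums to zero on each such level set. The vector $f-f^0$ is constant on these sets and vanishes elsewhere, so $(g-p)\cdot(f-f^0)=0$. Consequently,
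$$|a\cdot(f-f^0)|\le(\|a-g\|+\|p\|)\,\|f-f^0\|\le12T\eta\le1.$$

Write $a=\xi(w)+t\mathbf 1/\sqrt M$ with $w\in J$ and $|t|\le1$. Then $f\cdot\xi(w)\ge f\cdot a-1\ge\sqrt{T^2-d^2}-2$. Now use (9), the bound $2\sqrt M\sigma_{F_g}\le1$, and Lemma 2(i). Under $F_g$, every regular calibration sample satisfies
$$\Delta_I\ge\sqrt{T^2-d^2}-3\qquad\text{whenever }d^2<T^2-9.\tag{10}$$

**Step 3: averaging over the prior.** By (3), (10) and Lemma 1,
$$\operatorname{err}(I,F_g)\le k^{-2}+\exp\{3T-T^2/2+\min(d,T)^2/2\}.$$
This also holds when $d^2\ge T^2-9$, because the right side then exceeds one.

The Gaussian isoperimetric inequality (Borell, 1975) states that the $t$-neighborhood of a set of measure $\Phi(b)$ has measure at least $\Phi(b+t)$. With $c_0=-\Phi^{-1}((1-\alpha)/2)$, it gives
$$\pi\{d>t\}\le2\bar\Phi(t-c_0)\le2e^{-t^2/2+c_0t}.$$
Therefore
$$\mathbb E_\pi e^{\min(d,T)^2/2}=1+\int_0^Tte^{t^2/2}\,\pi\{d>t\}\,dt\le1+T^2e^{c_0T}.$$
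Also, (10) gives $\Delta_I\ge T-4$ when $d\le\sqrt T$. We conclude that, uniformly over rank sets $I$,
$$\mathbb E_\pi\operatorname{err}(I,F_g)\le\sqrt\lambda\,e^{C\sqrt\Lambda},\qquad\mathbb E_\pi\mathbb P_{F_g}\{\Delta_I<T-4\}=o(1).\tag{11}$$

**Step 4: auxiliary data and randomization.** We dominate all the laws $F_g$ by one measure, as in Shtarkov (1987). Each satisfies
$$F_g\le\nu:=\delta_{1/2}+\frac qM\sum_{v\in\mathcal V\setminus\{0\}}\delta_{(1+v)/2}$$
as measures, where $\delta_x$ denotes a point mass. The total mass of $\nu^{\otimes N}$ is at most $\exp(N|\mathcal V|q/M)=\exp(O(1/\Lambda))\le2$.

Let the rule select $I(\tilde s,\omega)$ from auxiliary scores $\tilde s$ and seed $\omega$. Then
$$\mathbb E_\pi\operatorname{err}(I,F_g)\le\mathbb E_\omega\int\mathbb E_\pi\operatorname{err}\big(I(\tilde s,\omega),F_g\big)\,\nu^{\otimes N}(d\tilde s)\le2\sqrt\lambda\,e^{C\sqrt\Lambda}.$$
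The second bound in (11) transfers in the same way. By Markov's inequality, some $g$ makes both quantities at most three times their averages. This $F_g$ proves (a). ∎

### B.2 Proof of Theorem 1(b)

Let $\hat F$ be the empirical distribution function of $K$ auxiliary scores. When $K=1$, the rule below does not depend on the auxiliary score, because $\langle w,\hat F\rangle=\sigma_{\hat F}=0$. It therefore covers $N=0$ as well.

Set $M=\lceil\sigma^{-2}\rceil$ and $q=\lceil M/(9K)\rceil$. Then $2q<M$ and $\log q\le\Lambda$. Define
$$J=\big\{w:\ \|\Pi\xi(w)\|\le\sqrt\Lambda+c_2,\quad L_K(w)\le c_2,\quad L_M(w)\le c_2,\quad\langle w,\hat F\rangle\le c_2\sigma_{\hat F}\big\}.$$
By (5), (6) and Lemma 4, a large constant $c_2$ ensures $\mathbb P\{W\in J\}\ge1-\alpha/2$ for every value of $\hat F$. The rule selects the rank set given by Lemma 2(ii).

Fix $F\in\mathcal P_\sigma$, and let
$$O=\{x\in[0,1]:|x-\mu_F|>3\sigma_F\sqrt K\}.$$
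For $w\in J$, decompose
$$\langle w,F\rangle=\int_Ow(F)\,dx+\langle w,\hat F\rangle+\int_{[0,1]\setminus O}\{w(F)-w(\hat F)\}\,dx-\int_Ow(\hat F)\,dx.\tag{12}$$
We bound each term uniformly over $w\in J$.

*First term.* On $O$, round $F(x)$ to a multiple $F^\circ(x)$ of $1/M$, downward if $x<\mu_F$ and upward if $x>\mu_F$. By (7), (2) and $M\sigma_F^2\ge1$, this changes the integral by at most
$$c_2M^{-1/2}\int_0^1(2+M\rho(F))^{1/4}\,dx\le C\sigma_F.$$
By Chebyshev's inequality, $F<q/M$ on the left part of $O$ and $1-F<q/M$ on the right part. Hence $\int_Ow(F^\circ)\,dx=M^{-1/2}f\cdot\xi(w)$, where $f\in\mathcal C_{M,q}$ is given, for $j\le q$, by
$$f_j=-\operatorname{Leb}\{x\in O:x<\mu_F,\ F(x)\ge j/M\},$$
$$f_{M+1-j}=\operatorname{Leb}\{x\in O:x>\mu_F,\ 1-F(x)\ge j/M\}.$$
For every $i$ and every $u\in((i-1)/M,i/M)$, these definitions give $|f_i|\le|F^{-1}(u)-\mu_F|$. Thus $\|f\|^2/M\le\sigma_F^2$. Since $f\cdot\xi\le\|f\|\,\|\Pi\xi\|$, the first term is at most $\sigma_F(\sqrt\Lambda+C)$.

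*Second term.* This is at most $c_2\sigma_{\hat F}$, and $\mathbb E\sigma_{\hat F}\le\sigma_F$.

*Third term.* Put $t=K\rho(F(x))$ and $X=K|\hat F(x)-F(x)|$, so that $\mathbb EX^2\le t$. By (7),
$$|w(F(x))-w(\hat F(x))|\le L_K(w)Y(x),\qquad Y(x):=K^{-1/2}X^{1/3}(1+t+X)^{1/4}.$$
Jensen's inequality gives
$$\mathbb EY(x)\le K^{-1/2}\{t^{1/6}(1+t)^{1/4}+t^{7/24}\}\le2K^{-1/2}\big(1+K\rho(F(x))\big)^{5/12}.\tag{13}$$
Using (2) and substituting $x=\mu_F+y\sigma_F\sqrt K$,
$$\mathbb E\int_{[0,1]\setminus O}Y(x)\,dx\le2\sigma_F\int_{-3}^3(1+y^{-2})^{5/12}\,dy\le C\sigma_F.$$

*Fourth term.* The variable $X'=K\rho(\hat F(x))$ is a nonnegative integer. Applying (7) with $u\in\{0,1\}$ gives
$$|w(\hat F(x))|\le c_2K^{-1/2}(X')^{1/3}(1+X')^{1/4}\le2c_2K^{-1/2}X'.$$
By concavity of $\rho$ and (2), $\mathbb EX'\le K\sigma_F^2/(x-\mu_F)^2$. The integral over $O$ of the last bound therefore has mean at most $C\sigma_F$.

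Combining the four bounds with Lemma 2(ii), every regular calibration sample satisfies
$$\Delta_I\le\sqrt\Lambda+\Xi,$$
where $\Xi\ge0$ depends only on $F$ and the auxiliary sample, and $\mathbb E\Xi\le C$. Markov's inequality and Lemma 1 give the claim about $\Delta_I$.

Finally, $\Xi$ is independent of the calibration and test scores, and $\mathbb P\{\Xi\le2C\}\ge1/2$. By (3),
$$\operatorname{err}(I,F)\ge\tfrac12\big(\mathbb P\{Z>\sqrt\Lambda+2C\}-k^{-2}\big)\ge\sqrt\lambda\,e^{-C'\sqrt\Lambda}.\qquad∎$$

### B.3 Proof of Theorem 1(c)

Now $K=N\to\infty$. Let
$$\epsilon'=\epsilon+\mathbb P\{L_K(W)>\lambda^{1/24}\},\qquad z=\Phi^{-1}(1-\alpha+\epsilon').$$
By Lemma 4, $\epsilon'\to0$. The set
$$J=\{w:L_K(w)\le\lambda^{1/24},\ \langle w,\hat F\rangle\le z\sigma_{\hat F}\}$$
satisfies $\mathbb P\{W\in J\}\ge1-\alpha+\epsilon$ for every $\hat F$. Select the rank set given by Lemma 2(ii).

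By (13) and (2), $\mathbb E\int_0^1Y(x)\,dx\le C\lambda^{-1/12}\sigma_F$ for every $F\in\mathcal P_\sigma$. Since the scores lie in $[0,1]$, we also have $\operatorname{Var}\{(S_1-\mu_F)^2\}\le\sigma_F^2$. Chebyshev's inequality then gives $\sigma_{\hat F}/\sigma_F\to1$ in probability, uniformly over $\mathcal P_\sigma$. Hence, uniformly over this class,
$$\psi_J(F)\le z\frac{\sigma_{\hat F}}{\sigma_F}+\frac{\lambda^{1/24}}{\sigma_F}\int_0^1Y(x)\,dx=\Phi^{-1}(1-\alpha)+o_P(1).$$
Lemmas 1 and 2 and (3) give $\operatorname{err}(I,F)\ge\alpha-o(1)$. Validity of batch PI gives $\operatorname{err}(I,F)\le\alpha$. ∎

### B.4 Proof of Corollary 1

The first statement is Theorem 1(a,b) with $\lambda=k^{\beta-1+o(1)}$.

For the second, take $N=\lceil k/\log k\rceil$. Then $\lambda\ge(\log k)^3\to\infty$ and $\min(n-N,m)\sim k$, so Theorem 1(c) applies with $n-N$ calibration scores. Conditional on the held-out scores, the remaining scores are exchangeable and the rank set is fixed. Validity follows from Theorem 1 of Lee et al. ∎

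### B.5 Proof of Theorem 2

We work with the angles $\theta(U)$ of uniform variables, which have density $p(t)=\sin2t$ on $[0,\pi/2]$. Let $\Theta_{(i)}$ be the sorted calibration angles, with $\Theta_{(0)}=0$ and $\Theta_{(n+1)}=\pi/2$. Let $\Theta^{\rm test}$ be the sorted test angles, and define
$$D(x)=\mathbb P\{\Theta_j^{\rm test}>x_j\ \forall j\le m\},\qquad x\in\mathbb R^m.$$
Put $a_i=\theta((i-1)/n)$ and $a_r=(a_{r_1},\ldots,a_{r_m})$. Scalars are added to vectors coordinatewise. For a regular calibration sample,
$$|t-a_i|\le\delta\qquad\text{for all }t\in[\Theta_{(i-1)},\Theta_{(i)}]\text{ and }1\le i\le n+1.\tag{14}$$

**Typical rank vectors.** Extend $p$ by zero outside $[0,\pi/2]$. Then
$$\int\big(\sqrt{p(t\pm2\delta)}-\sqrt{p(t)}\big)^2dt\le C\delta^2\log(1/\delta).$$
Indeed, points within $4\delta$ of an endpoint contribute $O(\delta^2)$. Elsewhere in the interval, $|(\sqrt p)'|^2$ is at most a constant divided by the distance to the nearest endpoint.

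Squared Hellinger distance is subadditive over products, and $m\delta^2\log(1/\delta)\le Cm(\log n)^2/n\to0$. Shifting a sample of $m$ angles by $\pm2\delta$ therefore changes its law by $o(1)$ in total variation.

Fix $\eta>0$. Call a strictly increasing $x\in\mathbb R^m$ *typical* if both vectors $x\pm2\delta$ lie in $(0,\pi/2)^m$ and
$$D(x+2\delta)\ge m^{-2\kappa-\eta},\qquad D(x-2\delta)\le m^{-2\kappa+\eta}.$$
By Lemma 5 and the total variation bound, $\Theta^{\rm test}$ is typical with probability tending to one.

Call $r\in H$ *typical* if $\|x-a_r\|_\infty\le\delta$ for some typical $x$. By (14), the rank vector of the test angles is typical with probability tending to one. It is uniform on $H$, so a fraction $1-o(1)$ of $H$ is typical.

**Part (a).** Use the rank-ordering function
$$\tilde h(r)=-D(a_r+\delta),$$
which does not depend on $h$, $F$ or $\eta$. Since $D$ is nonincreasing, every typical $r$ has $D(a_r+\delta)\ge m^{-2\kappa-\eta}$. Typical vectors eventually make up more than a $1-\alpha$ fraction of $H$. The same inequality therefore holds for every $r$ in the resulting rank set $I$. In particular, no $r\in I$ has an entry equal to $n+1$.

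Condition on a regular calibration sample, and let $r\in I$ attain $B_I$. By (14), $\Theta_{(r_j)}\le a_{r_j}+\delta$ for all $j$. Thus, with conditional probability at least $m^{-2\kappa-\eta}$, we have $\Theta_j^{\rm test}>\Theta_{(r_j)}$ for every $j$.

The quantile function of a continuous $F$ is strictly increasing, so on this event $S_j^{\rm test}>S_{(r_j)}$ for every $j$. Strict monotonicity gives $h(S^{\rm test})>B_I$. Hence
$$\operatorname{err}(I,F)\ge(1-n^{-2})\,m^{-2\kappa-\eta}.$$

**Part (b).** For large $m$, every rank set $I$ contains a typical $r$. Let $x$ be a corresponding typical vector. Choose a continuous increasing bijection $Q:[0,\pi/2]\to[0,1]$ with
$$Q(x_j-2\delta)=c_j\quad\text{for all }j,$$
for instance by linear interpolation. Let $F$ be the law of $Q(\theta(U))$, which is continuous.

For a regular calibration sample, (14) gives $\Theta_{(r_j)}\ge a_{r_j}-\delta\ge x_j-2\delta$. Thus $S_{(r_j)}\ge c_j$ for all $j$, and $B_I\ge0$. Miscoverage then requires $h_c(S^{\rm test})>0$, that is, $\Theta_j^{\rm test}>x_j-2\delta$ for all $j$. By Lemma 1,
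$$\operatorname{err}(I,F)\le n^{-2-2\kappa}+D(x-2\delta)\le2m^{-2\kappa+\eta}.$$

Since $\eta>0$ was arbitrary, both parts follow. ∎
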